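\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\OO{\mathrm{O}}
\def\oo{\mathrm{o}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Resource Pooling Bounds\\ for Content Delivery Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $m$ caches and $n=cm$ files. Each cache holds $k$ units of data and can serve parts of $a$ requests, where $ak$ is an integer. A batch of $\rho m$ requests, $\rho<1$, is drawn from a Zipf law with parameter $\beta$. For $\beta<1$, the main theorem of Reddy, Moharir and Karamchandani places the best expected server transmission rate of an uncoded policy between $\Omega(ne^{-c_2ak\ln ak})$ and $\OO(nke^{-c_1ak})$. We give a proof in which each bound comes from one binomial tail. The upper bound is proved, without the factor $k$, for $k\ge(1+\epsilon)c$, and for $k\ge c$ if $\beta=0$. The lower bound is proved for $(1+\epsilon)ak<\rho n$. The original statement omits these conditions, and we show that it is false without them.

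We also treat the companion bounds for $1<\beta<2$, using simpler policies than the original one, and correct those bounds in three parameter ranges.
\end{abstract}

\section{Introduction}
Video on Demand services place caches near their users so that few requests have to reach a central server. A cache is limited both in what it can hold and in how much it can send at once. Resource pooling eases the second limit: files are cut into pieces, and one request draws on several caches.

Reddy, Moharir and Karamchandani \cite{RMK} quantified the gain. Their main theorem \cite[Theorem 1]{RMK} concerns mildly skewed popularity. It says that, given enough memory, the load on the server falls exponentially in $ak$, where $k$ is the size of a cache and $a$ is the number of requests it can serve. Two companion theorems \cite[Theorems 3 and 4]{RMK} concern strongly skewed popularity.

The known proof of the exponential bound spreads every request over all caches that hold its file. It estimates a weighted sum of dependent request counts, and then rounds a fractional matching by total unimodularity.

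These steps become unnecessary if the copies are suitably laid out. We gather the caches into groups of $\Theta(k)$ with identical contents, and let each request pick one copy of its file at random. A group can serve any $\Theta(ak)$ requests that reach it, and the number that do reach it is exactly binomial. Chernoff's bound then finishes the proof.

\section{Related Work}
The closest work is \cite{RMK}, from which we take the model and the splitting of files into $a$ parts. Our lower bound for $\beta<1$ is the counting argument of \cite{RMK}, without its three auxiliary systems. The fractional matching argument is due to Leconte, Lelarge and Massouli\'e \cite{LLM}. It is used again in \cite{HKMD} and in \cite{RMK2}, where its reliance on negative association is made explicit.

Several of our ingredients are known. Moharir and Karamchandani \cite{MK} deal copies to caches in round-robin order, provision a file for a high quantile of its demand, and leave the most popular files uncached. The bound we use on the imbalance of a sorted round-robin assignment is scheduling folklore. Striping a video over many servers appears in \cite{Suh}, and square-root replication in \cite{CS}. Disjoint groups of interchangeable servers are the modular architectures of \cite{TX}. The overflow of a cluster with Poisson demand is estimated in \cite[Lemma 2]{HKMD}, where the clusters are part of the model. Our step is to build such groups into the placement, so that no matching has to be found.

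Sections \ref{sec:setting}--\ref{sec:prelim} fix the model, the notation and three standard estimates. The results are in Section \ref{sec:results}, concluding remarks in Section \ref{sec:concl}, and the proofs in Section \ref{sec:proofs}.

\section{Setting}\label{sec:setting}
There are $m$ caches and $n=cm$ files of one unit each, where $c>0$ is constant and $n\to\infty$. Files may be split, but no coding is allowed.

\subsection{Storage Model}
The server holds every file. Before the requests are known, each cache is filled with at most $k$ units, where $k\le n$. The policies of \cite{RMK} fill a cache with $ak$ pieces of size $1/a$. Accordingly, we assume that $a$ and $ak$ are positive integers. Both $a$ and $k$ may depend on $n$.

\subsection{Request Model}
A batch consists of $r=\rho m$ independent requests, where $0<\rho<1$ is constant. Each asks for File $i$ with probability $p_i\propto i^{-\beta}$, where $\beta\ge0$ is constant.

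\subsection{Service Model}
A cache can contribute to at most $a$ requests and send at most one unit in total. Whatever the caches do not deliver is sent by the server. One transmission serves all users who need the same data.

\subsection{Goal}
The transmission rate $R$ is the amount of data that the server sends, so $R\le n$. We seek the order of $\EE[R^*]$, the least expected rate of an uncoded policy.

\subsection{Contributions}
\textit{$0\le\beta<1$}: Theorem \ref{thm:main} gives both bounds of \cite[Theorem 1]{RMK}. The upper bound needs $k\ge(1+\epsilon)c$ when $\beta>0$, and the lower bound needs $(1+\epsilon)ak<\rho n$. Proposition \ref{prop:sharp} shows that neither condition can be dropped. The proof uses no matching theory and no correlation inequality. It also accounts for the rounding of copy numbers, which \cite{RMK} leaves aside.

\textit{$1<\beta<2$}: Theorem \ref{thm:steep} gives the companion bounds on $\EE[R^*]$, corrected where necessary, without solving a knapsack problem. Its upper bounds are attained by our policies. We do not claim them for the policy of \cite{RMK}, which does not always attain them (Remark \ref{rem:ks}).

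\section{Notations}
Table \ref{tab:not} lists the remaining symbols. Throughout, $\epsilon\in(0,1/2]$ is fixed and $n$ is large. Implied constants, and $c_1,c_2>0$, depend only on the parameters declared fixed or constant.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline\hline
$N_i$& number of requests for File $i$, a $\mathrm{Bin}(r,p_i)$ variable\\ \hline
$\lambda_i$& its mean $rp_i$\\ \hline
$q_D$& $\PP(N_n>aD)$\\ \hline
$x^+$& $\max\{x,0\}$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Notations}\label{tab:not}
\end{table}

\section{Preliminaries}\label{sec:prelim}
Comparing $\sum_i i^{-\beta}$ with an integral gives, uniformly in $i$,
\[
\lambda_i=\begin{cases}\Theta\big((n/i)^\beta\big)&\text{if }\beta<1,\\ \Theta\big(ni^{-\beta}\big)&\text{if }\beta>1.\end{cases}
\]

\begin{lemma}\label{lem:tails}
(a) Let $X$ be a sum of independent $[0,1]$-valued variables, let $0<\theta<1$, and put $\eta=\theta e^{1-\theta}<1$. Then $\PP(X\ge x)\le\eta^x$ whenever $\EE[X]\le\theta x$.

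(b) If $\lambda_i=\OO(1)$, then $\PP(N_i\ge j)=\Omega\big((\lambda_i/j)^j\big)$ for integers $1\le j\le r$.

(c) If $\lambda_i\to\infty$, then $\PP(N_i>\lambda_i/2)\to1$.
\end{lemma}
\begin{IEEEproof}
Part (a) is Chernoff's bound:
\[
\PP(X\ge x)\le\theta^x\,\EE[\theta^{-X}]\le\theta^xe^{(1/\theta-1)\EE[X]}\le\eta^x.
\]
For (b), $\binom rj\ge(r/j)^j$ gives $\PP(N_i=j)\ge(\lambda_i/j)^j(1-p_i)^r$. Part (c) follows from Chebyshev's inequality.
\end{IEEEproof}

\section{Main Results and Discussion}\label{sec:results}
\subsection{Zipf distribution with $\beta\in[0,1)$}
Our policy uses $M$ groups of $D$ caches each. All caches of a group have the same contents. The policy stores $d_i\ge1$ copies of each File $i$ in a set $S$, where
\begin{equation}\label{eq:mem}
\textstyle\sum_{i\in S}d_i\le Mk.
\end{equation}
If $a>M$, it is run with $M$ in place of $a$.

\textbf{Grouped Placement (GP)} -- Cut each file into $a$ equal sub-files. Go through the files in decreasing order of $\lambda_i/d_i$, and for File $i$ append to a list $d_i$ copies of its sequence of sub-files. Deal the entries of the list to Groups $1,2,\dots,M,1,2,\dots$ in turn.

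A group receives at most $\lceil a\sum_id_i/M\rceil$ entries. By \eqref{eq:mem} this is at most $ak$, because $ak$ is an integer or $a=M$. The entries therefore fit on each cache of the group.

\textbf{Random Copy routing (RC)} -- Each request for File $i$ independently picks one of the $d_i$ copies, uniformly at random. It sends one sub-request to each of the $a$ groups holding that copy. A group serves its first $aD$ sub-requests, $a$ per cache, and leaves the others to the server.

The Optimal Matching Routing (OMR) of \cite{RMK} instead assigns as many sub-requests as possible to caches that hold them, at most $a$ per cache. Our bound covers both rules.

\begin{theorem}\label{thm:main}
Consider the system of Section \ref{sec:setting} with $0\le\beta<1$.

(a) Let $k\ge(1+\epsilon)c$, or let $\beta=0$ and $k\ge c$. Then GP with the parameters \eqref{eq:par} below, followed by either RC or OMR, has
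\[
\EE[R]=\OO\big(ne^{-c_1ak}\big).
\]

(b) If $k\le(1-\epsilon)c$, then $\EE[R^*]=\Theta(n)$. If $k\ge c$ and $(1+\epsilon)ak<\rho n$, then
\[
\EE[R^*]=\Omega\big(ne^{-c_2ak\ln ak}\big).
\]
\end{theorem}

The idea is clearest if rounding is ignored. Take $D=\Theta(k)$, $M=m/D$ and $d_i=Mkp_i$. Every group then receives $\mathrm{Bin}(r,aD/m)$ sub-requests, with mean $\rho aD$, and can serve $aD$ of them.

The Proportional Placement of \cite{RMK} puts each sub-file of File $i$ on about $mkp_i$ caches, and leaves the rounding and the layout open. GP is one such placement, up to constant factors (Remark \ref{rem:pp}). The next proposition covers all layouts, so nothing is lost by our choice of one. It is not used elsewhere.

\begin{proposition}\label{prop:any}
Let $0\le\beta<1$ and fix $\sigma>\rho$. Consider any placement that puts each of the $a$ sub-files of File $i$ on $g_i\ge\sigma mkp_i$ caches, with no cache holding two sub-files of one file. Then OMR has $\EE[R]=\OO(ne^{-c_1ak})$.
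\end{proposition}

In \cite{RMK} both exponential bounds are stated for all $k\ge c$, although the proof there treats the case $k-c=\Theta(1)$. For constant or integer $k$, our margin in (a) amounts to $k>c$. Neither of our two conditions can be dropped.

\begin{proposition}\label{prop:sharp}
(a) If $0<\beta<1$, $k=c$ and $a=\Theta(\ln^2n)$, then $\EE[R^*]=\Omega(\sqrt n)$, although $nke^{-c_1ak}\to0$.

(b) If $a=1$ and $k=\lceil\rho n\rceil$, then $\EE[R^*]=0$.
\end{proposition}

\subsection{Zipf distribution with $\beta\in(1,2)$}
Here we combine GP+RC with two other options for a file: leaving it uncached, or giving it caches of its own.

\begin{theorem}\label{thm:steep}
Consider the system of Section \ref{sec:setting} with $1<\beta<2$.

(a) If $\epsilon\le k\le(1-\epsilon)c$, then $\EE[R^*]=\Theta(n^{2-\beta})$ for all $a$.

(b) If $k=c$ and $a=\Theta(m^\gamma)$ for a fixed $\gamma$, then
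\[
\EE[R^*]=\begin{cases}
\Theta\big(n^{(2-\beta-\gamma)/\beta}\big)&\text{if }0<\gamma\le2-\beta,\\
\Theta\big(n^{2-\beta-\gamma}\big)&\text{if }2-\beta<\gamma<1.
\end{cases}
\]
If $k=c$ and $a\ge m$, then $\EE[R^*]=0$.

(c) If $k=c$ and $a=1$, then
\[
\EE[R^*]=\Theta\big(n^{(2-\beta)/\beta+\xi}\big),\quad \xi=\frac{(\beta-1)(3-2\beta)^+}{2\beta}.
\]

(d) Fix an integer $D\ge1$. If $k\ge(1+\epsilon)Dc$ and $(aD+1)(\beta-1)\ge1$, then $\EE[R^*]=\OO(1)$. If $k\le(D+1)c$ and $(aD+1)(\beta-1)<1$, then $\EE[R^*]\to\infty$.
\end{theorem}

For constant $k>c$, part (d) with $D=\lceil k/c\rceil-1$ decides exactly when the rate is bounded. Theorem \ref{thm:steep} agrees with \cite[Theorems 3 and 4]{RMK} except in three ranges, where it shows that the stated bounds fail:
\begin{itemize}
\item[--] the lower bound for $k=c$ and $\gamma>2-\beta$;
\item[--] the upper bound for $k=c$, $a=1$ and $\beta<3/2$;
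\item[--] the bound $\OO(1)$ for $k>c$, in the second case of (d).
\end{itemize}

\begin{remark}\label{rem:ks}
A change of policy is unavoidable. For $a=1$, the Knapsack Storage policy of \cite{RMK} keeps at least five copies of every file it stores, with $\oo(n)$ exceptions. If $c\le k\le4c$, it therefore omits $\Omega(n)$ files and has expected rate $\Omega(n^{2-\beta})$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}
For $\beta<1$ and memory exceeding the catalog by a constant factor, the exponential gain from pooling is the tail of one binomial variable. It is achieved online, with each request choosing its copy independently of the others. We have not closed the factor $\ln ak$ between the exponents in Theorem \ref{thm:main}, nor described the transition as $k/c\to1$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
Each part rests on one lemma. Both lemmas hold for every $\beta$.

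\begin{lemma}\label{lem:upper}
Suppose that \eqref{eq:mem} holds, $a\le M$, and
\begin{equation}\label{eq:load}
\frac1{MD}\sum_{i\in S}\lambda_i+\frac1{aD}\max_{i\in S}\frac{\lambda_i}{d_i}\le\theta<1.
\end{equation}
Under GP with RC or OMR, the files in $S$ contribute at most $M\eta^{aD+1}/(1-\eta)$ to $\EE[R]$, where $\eta=\theta e^{1-\theta}$.
\end{lemma}
\begin{IEEEproof}
Let $X$ be the number of sub-requests that RC sends to a given group. The $a$ entries of a copy lie in distinct groups, so each request adds $0$ or $1$ to $X$. The requests, together with their choices, are i.i.d. Hence $X$ is binomial.

Give each entry of File $i$ the weight $\lambda_i/d_i$. Then $\EE[X]$ is the weight dealt to the group, and the whole list weighs $a\sum_{i\in S}\lambda_i$. Since the list is sorted, each entry of the group after its first weighs at most the average of the $M$ entries dealt in the preceding round. Therefore
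\[
\EE[X]\le\max_{i\in S}\frac{\lambda_i}{d_i}+\frac aM\sum_{i\in S}\lambda_i\le\theta aD.
\]
By Lemma \ref{lem:tails}(a), the expected number of sub-requests that the group leaves unserved is
\[
\sum_{x>aD}\PP(X\ge x)\le\frac{\eta^{aD+1}}{1-\eta}.
\]
Each costs at most one unit, and there are $M$ groups. By its definition, OMR leaves no more sub-requests unserved than RC does.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Store all files, with $\delta=\rho(1-\rho)/(4c)$ and
\begin{equation}\label{eq:par}
D=\lceil\delta k\rceil,\qquad M=\lfloor m/D\rfloor,\qquad d_i=\lceil\epsilon np_i\rceil.
\end{equation}
At most $D-1<\delta n$ caches are left over, so $MD\ge(1+\rho)m/2\ge r$.

We first check \eqref{eq:mem}. The sum $\sum_id_i$ is at most $(1+\epsilon)n$, and it equals $n$ if $\beta=0$. If $D=1$, then $Mk=mk$, which suffices by hypothesis. If $D\ge2$, then $D\le2\delta k$, so $Mk\ge r/(2\delta)\ge2n$.

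If $a>M$, every group receives $r$ sub-requests and can serve $MD$, so $R=0$. Otherwise fix $\theta$ with $2\rho/(1+\rho)<\theta<1$. The left side of \eqref{eq:load} is at most
\[
\frac{2\rho}{1+\rho}+\frac{\rho}{\epsilon c\delta\,ak},
\]
which is below $\theta$ once $ak$ exceeds a constant. Lemma \ref{lem:upper} then gives $\EE[R]=\OO(n\eta^{\delta ak})$. For smaller $ak$, the bound $R\le n$ suffices.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
For every integer $D\ge0$,
\[
\EE[R^*]\ge\Big(n-\frac{mk}{D+1}\Big)q_D.
\]
\end{lemma}
\begin{IEEEproof}
Fix a placement, and let $U$ be the total size of the bits that are held by at most $D$ caches. The caches can deliver such a bit to at most $aD$ users. If it belongs to File $i$, the server therefore sends it with probability at least $\PP(N_i>aD)\ge q_D$. Thus $\EE[R]\ge Uq_D$. Counting memory gives $(D+1)(n-U)\le mk$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
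Recall that $\lambda_n=\Theta(1)$.

\textbf{Case 1:} $k\le(1-\epsilon)c$. Taking $D=0$ gives $n\ge\EE[R^*]\ge\epsilon nq_0=\Omega(n)$.

\textbf{Case 2:} $k\ge c$. Taking $D=\lfloor(1+\epsilon)k/c\rfloor$ gives $\EE[R^*]\ge\epsilon nq_D/(1+\epsilon)$. The integer $j=aD+1$ is $\OO(ak)$, and $j\le r$ by hypothesis. By Lemma \ref{lem:tails}(b),
\[
q_D=\Omega\big((\lambda_n/j)^j\big)=\Omega\big(e^{-c_2ak\ln ak}\big).
\]
This completes the proof of Theorem \ref{thm:main}.
\end{IEEEproof}

\begin{remark}\label{rem:pp}
Putting the sub-files of File 1 on $a\cdot mkp_1$ distinct caches, as in \cite{RMK}, requires $akp_1\le1$. In that case \eqref{eq:par} gives $ad_i\le anp_1\le aMkp_1\le M$. So under GP no cache holds two sub-files of one file, and each sub-file of File $i$ lies on $Dd_i=\Theta(mkp_i)$ caches.
\end{remark}

\subsection{Proof of Proposition \ref{prop:any}}
This is a shortened form of the argument in \cite{LLM,RMK}. We use Hall's theorem in its deficiency form \cite{Ore}: a maximum matching in a bipartite graph misses exactly $\max_A(|A|-|\Gamma(A)|)$ left vertices. Here $A$ ranges over the sets of left vertices, and $\Gamma(A)$ is the neighborhood of $A$.

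\begin{IEEEproof}
Let each sub-request for File $i$ put weight $1/g_i$ on each cache that can serve it, and let $L_s$ be the total weight on Cache $s$. If $B$ is the set of caches that can serve some member of a set $A$ of sub-requests, then $|A|\le\sum_{s\in B}L_s$. Hence $|A|-a|B|\le\sum_s(L_s-a)^+$. Hall's theorem, applied with $a$ vertices per cache, gives $R\le\frac1a\sum_s(L_s-a)^+$.

Put $g=\sigma mkp_n=\Theta(k)$, so that $g\le g_i$ for all $i$. Summed request by request, $gL_s$ is a sum of $r$ independent $[0,1]$-valued variables. A cache holds at most $ak$ sub-files, and $\lambda_i/g_i\le\rho/(\sigma k)$, so $\EE[gL_s]\le(\rho/\sigma)ag$. Lemma \ref{lem:tails}(a) with $\theta=\rho/\sigma$ yields
\[
\EE[R]\le\frac m{ag}\int_{ag}^\infty\eta^x\,dx=\OO\big(ne^{-c_1ak}\big),
\]
as required.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:sharp}}
When memory is tight, extra copies of popular files displace other data. The next lemma adds this observation to Lemma \ref{lem:lower}.

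\begin{lemma}\label{lem:tight}
Let $0\le D\le H$ and $1\le t\le n$ be integers, with $k\le(D+1)c$. Then
\[
\EE[R^*]\ge\frac t2\min\Big\{\PP(N_t>aH),\ \frac{H-D}{D+1}\,q_D\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Define $U$ as in Lemma \ref{lem:lower}, and let $V$ be the total size of the bits held by more than $H$ caches. If $V<t/2$, then at least $t/2$ units of Files $1,\dots,t$ are held by at most $H$ caches. Each such bit is sent with probability at least $\PP(N_t>aH)$. If $V\ge t/2$, then
\[
(D+1)(n-U)+(H-D)V\le mk\le(D+1)n
\]
gives $U\ge\frac t2\cdot\frac{H-D}{D+1}$, and we use $\EE[R]\ge Uq_D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:sharp}]
For (a), take $D=0$, $H=1$ and $t=\lceil\sqrt n\rceil$ in Lemma \ref{lem:tight}. Here $q_0=\Omega(1)$, and $\PP(N_t>a)\to1$ because $\lambda_t=\Theta(n^{\beta/2})$.

For (b), $mk\ge rn$, so round-robin dealing puts every file on $r$ distinct caches. Each of the $r$ requests in turn then finds an idle cache that holds its file.
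\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:steep}}
Now $\lambda_n$ and $q_0$ are $\Theta(n^{1-\beta})$. An uncached File $i$ costs at most $\min\{1,\lambda_i\}$ in expectation. A \emph{private copy} of a file is a set of $\lceil1/k\rceil=\OO(1)$ caches that together store it and store nothing else. With $x_i$ private copies, File $i$ costs at most $\PP(N_i>x_i)$. Put $\alpha=(1+\beta)/(2\beta)<1$.

\begin{lemma}\label{lem:private}
If $1\le t<h\le n$ and $h\ge n^\alpha$, then Files $t+1,\dots,h$ can be served by $\OO(nt^{1-\beta}+h)$ caches at expected cost at most $1$.
\end{lemma}
\begin{IEEEproof}
Give File $i$ the least number $x_i$ of private copies with $\PP(N_i>x_i)\le1/n$. Lemma \ref{lem:tails}(a) with $\theta=1/2$ gives $x_i\le2\lambda_i+\OO(\ln n)$, which we use for $i\le h/\ln n$. For larger $i$ we have $\lambda_i\le n^{(1-\beta)/3}$, and the same lemma with $\theta=n^{(1-\beta)/3}$ gives $x_i=\OO(1)$. Now sum over $t<i\le h$.
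\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:steep}]

\textbf{Case (a):} Lemma \ref{lem:lower} with $D=0$ gives the lower bound. For the upper bound, there is room for $m'=\Omega(n)$ private copies. Give File $i$ exactly $x_i=\lfloor m'\sqrt{\lambda_i}/\Lambda\rfloor$ of them, where $\Lambda=\sum_i\sqrt{\lambda_i}=\OO(n^{(3-\beta)/2})$. By Markov's inequality,
\[
\EE[R]\le\sum_i\frac{\lambda_i}{x_i+1}\le\frac{\Lambda^2}{m'}=\OO(n^{2-\beta}).
\]

\textbf{Case (b):} If $a\ge m$, store a different $m$-th of every file on each cache. This serves all requests. For $0<\gamma<1$, put $T=n^{2-\beta}/a$ and $t=\lceil T^{1/\beta}\rceil$. In both ranges of $\gamma$, the claim is that $\EE[R^*]=\Theta(Tt^{1-\beta})$.

For the lower bound, use Lemma \ref{lem:tight} with $D=0$ and $H=\lfloor\lambda_t/(2a)\rfloor$. We have $\lambda_t/a=\Theta(\min\{n^{\beta-1},n/a\})\to\infty$. Hence $\PP(N_t>aH)\to1$ and $Hq_0=\Theta(Tt^{-\beta})$. Since $Tt^{-\beta}\le1$, the bound follows.

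For the upper bound, put $\tau=(1-\rho)/2$ and
\[
u=\Big\lceil\sum_{i\ge t}\frac{\lambda_i}{\tau a}\Big\rceil=\OO(nt^{1-\beta}/a)=\oo(n).
\]
Use GP+RC with $D=1$, $M=m$, $S=\{t,\dots,n-u\}$ and $d_i=\lceil\lambda_i/(\tau a)\rceil$. Then $\sum_{i\in S}d_i\le|S|+u\le mk$, and \eqref{eq:load} holds with $\theta=\rho+\tau$. Adding the cost of the uncached files to the bound of Lemma \ref{lem:upper},
\[
\EE[R]\le(t-1)+u\lambda_{n-u}+\OO(m\eta^a)=\OO(Tt^{1-\beta}).
\]

\textbf{Case (c):} Put $t=\lceil n^{(2-\beta)/\beta}\rceil$ and $h=\lceil n^\alpha\rceil$. Since
\[
\alpha+1-\beta=\frac{2-\beta}\beta+\frac{(\beta-1)(3-2\beta)}{2\beta},
\]
the claim is that $\EE[R^*]=\Theta(t+hn^{1-\beta})$.

The lower bound argument of Case (b) also applies with $a=1$, and gives $\Omega(t)$. By Lemma \ref{lem:tails}(b), $\PP(N_h>1)=\Omega(n^{1-\beta})$. So Lemma \ref{lem:tight}, with $D=0$, $H=1$ and $h$ in place of $t$, gives $\Omega(hn^{1-\beta})$.

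For the upper bound, serve Files $t+1,\dots,h$ by Lemma \ref{lem:private}, using $u=\OO(nt^{1-\beta}+h)=\oo(n)$ caches. Store Files $h+1,\dots,n-ku$ once each on the other caches, at most $k$ per cache; here $k=ak$ is an integer. The uncached files cost at most $t+\OO(un^{1-\beta})=\OO(t+hn^{1-\beta})$. The number $X_s$ of requests at a non-private Cache $s$ is binomial, so $\EE[(X_s-1)^+]\le\EE\binom{X_s}2\le(\EE[X_s])^2$. By the Cauchy--Schwarz inequality, these losses total at most
\[
k\sum_{i>h}\lambda_i^2=\OO(n^2h^{1-2\beta})=\OO(hn^{1-\beta}).
\]

\textbf{Case (d):} For the first claim, form $M=\lceil m/((1+\epsilon)D)\rceil$ groups of $D$ caches. Then $Mk\ge n$, and $\Omega(n)$ caches remain. If $t$ is a large enough constant and $h=\lceil\kappa n\rceil$ for a small enough constant $\kappa>0$, the remaining caches serve Files $t+1,\dots,h$ by Lemma \ref{lem:private}. Leave the first $t$ files uncached, and use GP+RC with $d_i=1$ for $i>h$. Condition \eqref{eq:load} holds with $\theta=\OO(n^{1-\beta})$, and $\eta\le e\theta$. Moreover $aD+1\ge1/(\beta-1)$, even if $a$ is lowered to $M$. Lemma \ref{lem:upper} gives
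\[
\EE[R]\le t+1+\OO\big(n\eta^{1/(\beta-1)}\big)=\OO(1).
\]

For the second claim, $a$ takes finitely many values, so we may fix it. Put $\nu=1-(aD+1)(\beta-1)\in(0,1)$. Lemma \ref{lem:tails}(b) gives $q_D=\Omega(n^{\nu-1})$. Apply Lemma \ref{lem:tight} with $t=\lceil n^{\nu/\beta}\rceil$ and $H=\lfloor\lambda_t/(2a)\rfloor=\Theta(n^{1-\nu})$. Both terms of the minimum are $\Omega(1)$, so $\EE[R^*]=\Omega(n^{\nu/\beta})$.
\end{IEEEproof}

\end{document}
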